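# Polynomial-Time Integration of Multimodal Products of Elliptical Kernels with Bounded Total Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider integrands on $R^p$ that are products of $m$ elliptical kernels $\exp\{-\psi(\text{quadratic})\}$. Each $\psi$ is increasing and concave, and $\psi'$ decays no faster than a fixed power. Products of multivariate $t$ kernels are the leading case. We show that the difficulty of integration is governed by an affine invariant of the scale matrices, their *total leverage*. It never exceeds $\min(m,p)$, and it equals one when the matrices are proportional.

For bounded total leverage, a deterministic real-arithmetic algorithm constructs a mixture importance function whose weight function is bounded on all of $R^p$. The running time, the number of components, and the ratio of the largest weight to the mean weight are polynomial in $m$, $p$ and a size parameter that controls the coefficients and the tails. No modes need be supplied. Integration to any relative accuracy $\epsilon$, and exact random variate generation, follow at cost polynomial in these quantities and $1/\epsilon$.

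The degree of the polynomial is linear in the total leverage. This order is necessary for mixtures of normal or $t$ densities and, under the randomized Exponential Time Hypothesis, for all algorithms. Allowing a single kernel in the denominator makes the problem NP-hard at total leverage at most two.

**Key Words:** Mixture, Poly-t density, Leverage, Weight function, Exact sampling, Computational complexity.

## 1 Introduction

When independent sources of information about $\theta\in R^p$ have elliptical errors, Bayesian analysis calls for the integrals

$$Z=\int f(\theta)\,d\theta,\qquad E\varphi=\frac1Z\int\varphi(\theta)f(\theta)\,d\theta, \tag{1}$$

where

$$f(\theta)=\exp\Big\{-\sum_{i=1}^m\psi_i(r_i(\theta))\Big\},\qquad r_i(\theta)=1+(\theta-\xi_i)'H_i(\theta-\xi_i). \tag{2}$$

The choice $\psi_i(r)=\alpha_i\log r$ gives the product-form poly-t densities of Drèze (1977). With thick-tailed kernels, conflicting sources produce separate modes, which may be numerous and divided by very deep valleys.

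Several strategies are available for (1). For poly-t densities there is reduction to an integral of dimension $m-1$ (Dickey 1968, Richard and Tompa 1980), recently used for weighted sampling by Cai, Gower, Blei and Saul (2025), and there are special generators such as that of Bauwens and Richard (1985). Polynomial-time methods exist for log-concave integrands (Lovász and Vempala 2007) and for mixtures of translates of a strongly log-concave density (Ge, Lee and Risteski 2018). They exist for more general mixtures when suitable points in the modes are given (Lee and Santana-Gijzen 2025). Barvinok (2020) integrates products of small quadratic perturbations in quasi-polynomial time. We know of no published polynomial bound for poly-t integrals when $m$ and $p$ both grow, even if every $H_i$ is a multiple of the identity.

Oh and Berger (1991) proposed Importance Sampling with a mixture importance function $g$, measuring its fit by the squared variation coefficient $CV^2$ of the weight function $w=f/g$. They placed one component at each mode and illustrated the method on a poly-t density. They expected any method to require that the modes be located first, and they found no natural positions for further components. Adaptive rules were later given by Hoogerheide, Kaashoek and van Dijk (2007) and Cappé et al. (2008), without worst-case guarantees. The underlying questions are whether a good mixture of moderate size exists, and whether it can be found.

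In the present paper both questions are answered affirmatively, in the sense of polynomial complexity, when the $H_i$ have bounded total leverage and the conditions of Section 2.1 hold. The class allows any number of factors in any dimension, and it includes the example of Oh and Berger. The components are placed around the approximate fixed points of a reweighting map, and these can all be covered efficiently.

The proof draws on several known ideas.

- The tangent normal bounds and the reweighting map are those of variational inference for super-Gaussian models (Palmer et al. 2006, Seeger and Nickisch 2011).
- Sums of leverages are familiar from sparsification (Langberg and Schulman 2010, Spielman and Srivastava 2011, Basu, Kothari, Liu and Meka 2025).
- Covering by repeated refinement follows the theory of finite-dimensional attractors (Douady and Oesterlé 1980).
- The last step uses Maurey's empirical method (Pisier 1981) with pairwise independent samples (Chor and Goldreich 1989).

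Koehler, Lee and Risteski (2022) sample Ising models by placing a grid on one fixed subspace of low dimension. Here the relevant subspace changes with the location and the scale.

Section 2 describes the integrands and states the main theorem. Section 3 gives the algorithm and its justification. Examples and lower bounds are in Section 4, and conclusions are in Section 5. Three covering theorems are proved in the appendix.

## 2 Mixture Importance Functions with Bounded Weights

### 2.1 The Integrands

In (2), the $H_i$ are nonzero positive semidefinite matrices with positive definite sum. Each $\psi_i$ is differentiable on $[1,\infty)$, with $\psi_i(1)=0$. Its derivative $u_i=\psi_i'$ is positive and satisfies, for an integer $\kappa\ge1$,

$$(x/y)^\kappa\le u_i(y)/u_i(x)\le1\qquad\text{for }x\le y. \tag{3}$$

We set $u_i=u_i(1)$ on $(0,1)$, which preserves (3). The value $\kappa=1$ covers the $t$ kernel $\alpha\log r$, the normal kernel $\alpha(r-1)$, and the kernels $\alpha(r^\gamma-1)$ with $0<\gamma<1$, which include the hyperbolic. Different factors may be of different types.

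A number $B\ge\max(m,p,2)$ is called a *size* of $f$ if

$$\|H_i\|\le e^B,\qquad|\xi_i|\le e^B,\qquad e^{-B}\le u_i(1)\le B, \tag{4}$$

$$f(0)\ge e^{-B},\qquad f(\theta)\le e^B(1+|\theta|^2)^{-(p+1/B)/2}. \tag{5}$$

For example, take a poly-t density with rational coefficients, positive definite $H_i$, and $\nu=2\sum\alpha_i-p>0$. It has a size polynomial in $\sum\alpha_i$, $1/\nu$ and the bit length of the input. Its scales and the distances between its centers therefore enter only through their logarithms.

### 2.2 Total Leverage

For $\tau\in R^m$ write $H_\tau=\sum\tau_iH_i$. When all $\tau_i>0$, the leverage of factor $i$ is its largest share of the precision in any direction:

$$\ell_i(\tau)=\sup_{z:\ z'H_\tau z>0}\frac{\tau_i\,z'H_iz}{z'H_\tau z}.$$

The *total leverage* is $\sup_{\tau>0}\sum_i\ell_i(\tau)$. It does not involve the $\xi_i$ or the $\psi_i$. It is unchanged by an affine change of $\theta$ and by rescaling individual $H_i$. Section 4.1 gives simple bounds.

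### 2.3 The Main Result

We count operations on real numbers. Elementary functions, evaluations of $\psi_i$ and $u_i$, and symmetric eigendecompositions are treated as exact.

**Theorem 1** *For integers $s,\kappa\ge1$ there is a constant $c_0=c_0(s,\kappa)$ with the following property. Let $f$ be as in Section 2.1, with size $B$ and total leverage at most $s$. Given $f,s,\kappa$ and $B$, a deterministic algorithm computes a number $\bar Z\le c_0Z$ and densities $g_1,\dots,g_N$, one multivariate $t$ and the others normal, such that*

$$f(\theta)\le\bar Z\max_jg_j(\theta)\quad\text{for every }\theta\in R^p,\qquad N\le c_0B^{(4\kappa+10)s+16}. \tag{6}$$

*It uses at most $c_0B^{(4\kappa+10)s+O(1)}$ operations, where $O(1)$ is absolute.*

**Corollary 1** *Under the conditions of Theorem 1, let $g=N^{-1}\sum g_j$. Then $w=f/g\le c_0NZ$ and $CV^2\le c_0N$. Moreover:*

*(i) the mean weight of $\lceil4c_0N/\epsilon^2\rceil$ draws from $g$ lies in $(1\pm\epsilon)Z$ with probability at least $3/4$;*

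*(ii) for every $\varphi$ with finite posterior variance, the ratio estimate of $E\varphi$ has asymptotic variance at most $c_0N$ times that of independent posterior sampling;*

*(iii) an exact draw from $f/Z$ requires at most $c_0N$ draws from $g$ on average.*

Proof: By (6), $w\le N\bar Z\le c_0NZ$. Hence $\int h\,f^2/(Z^2g)\le c_0N\int h\,f/Z$ for every $h\ge0$. Take $h=1$ and apply Chebyshev's inequality for (i). Take $h=(\varphi-E\varphi)^2$ for (ii). For (iii), accept a draw with probability $w/(N\bar Z)$. □

## 3 Selection of the Mixture Importance Function

### 3.1 The Algorithm

From now on, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide computable constants depending only on $s$ and $\kappa$, except in Section 4, where the constants are absolute. Scalar functions act on vectors coordinatewise.

Whenever $H_\tau$ is positive definite, let $\mu_\tau=H_\tau^{-1}\sum\tau_iH_i\xi_i$ and

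$$J(\tau)=\log\int e^{-\tau\cdot r(\theta)}d\theta=\tfrac p2\log\pi-\tfrac12\log\det H_\tau-\tau\cdot r(\mu_\tau).$$

Then $g_\tau=\exp\{-\tau\cdot r-J(\tau)\}$ is the normal density with mean $\mu_\tau$ and covariance $(2H_\tau)^{-1}$. The mean of $r_i$ under $g_\tau$ is

$$\rho_i(\tau)=r_i(\mu_\tau)+\tfrac12\operatorname{tr}(H_\tau^{-1}H_i).$$

The function $J$ is convex, with gradient $-\rho$. Put

$$V(x)=\sum\psi_i(x_i),\qquad\Lambda(\tau)=\tau\cdot\rho(\tau)+J(\tau)-V(\rho(\tau)).$$

Finally, let $t_0$ be the $t$ density proportional to $(1+|\theta|^2)^{-(p+1/(2B))/2}$.

- **Step 1 (Cells).** List polynomially many cells, each of which specifies all the $\tau_i$ and $\rho_i(\tau)$ up to constant factors (Section 3.2.3 and Theorem A.1).
- **Step 2 (Refinement).** In each cell, cover the approximate solutions of $\tau=u(\rho(\tau))$ by balls with centers $\sigma$ and geometrically decreasing radii $R$. Keep the balls of every radius (Theorem A.2).
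- **Step 3 (Sparse corrections).** For each ball, list the vectors $\sigma'$ of Theorem A.3.
- **Step 4 (Output).** The components are $t_0$ and all $g_{\sigma'}$ with $H_{\sigma'}$ positive definite. Take $\bar Z$ to be a suitable constant times the largest value of $e^{\Lambda(\sigma)}$ at the centers from Step 2.

### 3.2 Justification for the Algorithm

#### 3.2.1 Tangent Normal Kernels

Call $x\in R^m$ a *contact vector* if it is the mean of $r(\theta)$ under a normal distribution, possibly degenerate. Both $r(\theta)$ and $\rho(\tau)$ are contact vectors. With $\tau=u(x)$, concavity gives

$$f(\theta)\ge\exp\{-V(x)-\tau\cdot(r(\theta)-x)\}=e^{\Phi(x)}g_\tau(\theta), \tag{7}$$

where $\Phi(x)=\tau\cdot x+J(\tau)-V(x)$. Equality holds when $x=r(\theta)$. Let $\Phi^*$ be the supremum of $\Phi$ over contact vectors. By (7), $\Phi^*\le\log Z$.

For every $\sigma>0$,

$$\Phi(x)-KL(g_\sigma\|g_\tau)\le\Lambda(\sigma)\le\Phi(\rho(\sigma))\le\Phi^*. \tag{8}$$

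The first inequality follows from $V(\rho(\sigma))\le V(x)+\tau\cdot(\rho(\sigma)-x)$ and the formula $KL(g_\sigma\|g_\tau)=(\tau-\sigma)\cdot\rho(\sigma)+J(\tau)-J(\sigma)$. The second holds because $\sigma$ minimizes the convex function $\sigma'\mapsto\sigma'\cdot\rho(\sigma)+J(\sigma')$. In particular,

$$\Gamma(x):=\Lambda(\tau)-\Phi(x)=\sum_i\int_{x_i}^{\rho_i(\tau)}(\tau_i-u_i(t))\,dt\le\Phi^*-\Phi(x). \tag{9}$$

Each term of the sum is nonnegative. Thus a tangent kernel far from a fixed point has small mass, and it will be enough to approximate it coarsely.

#### 3.2.2 The Tails

Let $\lambda=1/(2pB+2)$, so that $1/\lambda\le3B^2$. The kernel defining $t_0$ has integral at most $e^{O(B)}$, so (5) gives

$$f^{1-\lambda}\le e^{O(B)}t_0. \tag{10}$$

At $x=r(0)$ the minorant (7) has height at least $e^{-B}$, and $\|H_\tau\|\le B^2e^B$. Hence $\Phi^*\ge-O(B^2)$.

Set $n=c_1B^4$, with $c_1$ a large constant. Call a contact vector *admissible* if $V(x)\le n$. We need three facts.

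**(a)** *If $r(\theta)$ is not admissible, then $f(\theta)\le e^{\Phi^*}t_0(\theta)$.*

Indeed, (10) gives $f(\theta)\le e^{-\lambda n+O(B)}t_0(\theta)$.

**(b)** *Some admissible $x^*$ has $\Phi(x^*)\ge\Phi^*-1$.*

The entropy of $g_\tau$ is $\tau\cdot\rho(\tau)+J(\tau)$. It is at most $-\int g_\tau\log t_0$. By (10) and Jensen's inequality, this is at most $(1-\lambda)V(\rho(\tau))+O(B)$. Therefore

$$\Lambda(\tau)\le-\lambda V(\rho(\tau))+O(B).$$

Choose $x$ with $\Phi(x)\ge\Phi^*-1$, and put $\tau=u(x)$ and $x^*=\rho(\tau)$. By (8), $\Phi(x^*)\ge\Lambda(\tau)\ge\Phi^*-1$. The last display then gives $V(x^*)\le n$.

**(c)** *If $x$ is admissible and $\tau=u(x)$, then $\tau\cdot\rho(\tau)$, $\log x_i$ and $\log\rho_i(\tau)$ are all $\lesssim n$.*

Concavity gives $x_iu_i(x_i)\le B+\psi_i(x_i)$. Hence

$$\tau\cdot\rho(\tau)=\min_\theta\tau\cdot r(\theta)+p/2\le\tau\cdot x+p/2\lesssim n.$$

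Let $Y=1+|\theta|^2$ under the normal distribution defining $x$. By (5) and Jensen's inequality, $\mathbb E\log Y\le2(n+B)$. Since $\mathbb EY^2\le3(\mathbb EY)^2$, the Paley–Zygmund inequality gives $P(Y\ge\mathbb EY/2)\ge1/12$. As $\log Y\ge0$, it follows that $\log\mathbb EY\lesssim n$. Now (4) bounds $\log x_i$. Finally, $\tau_i\ge e^{-B}x_i^{-\kappa}$ and $\rho_i(\tau)\lesssim n/\tau_i$.

#### 3.2.3 Cells and the Defect

Let $x$ be admissible and $\tau=u(x)$. By (c), the list in Theorem A.1 contains vectors $\hat x\asymp x$ and $\hat\rho\asymp\rho(\tau)$.

Each pair $(\hat x,\hat\rho)$ from that list defines a *cell*, with $\omega=u(\hat x)$ and $a_i=\omega_i\hat\rho_i$. For the pair just described, (3) gives $\tau\asymp\omega$, and (c) gives $\sum a_i\lesssim n$. We discard the cells that violate the latter bound.

Within a cell, replace $r_i$, $H_i$, $\tau_i$ and $u_i(t)$ by $\omega_ir_i$, $\omega_iH_i$, $\tau_i/\omega_i$ and $u_i(t/\omega_i)/\omega_i$. Then change coordinates so that $\sum H_i=I$. These changes preserve (3), the integrals in (9), leverages, and ratios of densities. Write $\ell_i=\|H_i\|$, so that $\sum\ell_i\le s$.

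For a sufficiently large constant $C$, put

$$\mathcal B=[1/C,C]^m,\qquad I_i=[a_i/C,Ca_i],\qquad\|c\|_a^2=\sum a_ic_i^2.$$

A vector $\tau$ is a *member* of the cell if $\tau\in\mathcal B$ and $\rho_i(\tau)\in I_i$ for all $i$. We have shown that $u(x)$ is a member of some cell whenever $x$ is admissible.

Define $\bar u_i(t)$ by projecting $t$ onto $I_i$, applying $u_i$, and projecting the result onto $[1/C,C]$. This function still satisfies (3), and

$$\sqrt{a_i}\,|\bar u_i(t)-\bar u_i(t')|\lesssim|\sqrt t-\sqrt{t'}|,\qquad a_i|\bar u_i(t)-\bar u_i(t')|\lesssim|t-t'|. \tag{11}$$

The *defect* of $\tau\in\mathcal B$ is

$$\Delta(\tau)=\|\tau-\bar u(\rho(\tau))\|_a+\operatorname{dist}\Big(\sqrt{\rho(\tau)},\ \prod_i\sqrt{I_i}\Big),$$

where the distance is Euclidean. If $\tau=u(x)$ is a member, then

$$\Delta(\tau)^2\lesssim\Gamma(x). \tag{12}$$

To see this, note that the distance term vanishes, and put $d_i=|\tau_i-\bar u_i(\rho_i)|\le C$. By (3), the projection of $u_i(t)$ onto $[1/C,C]$ changes by at most $d_i/2$ on an interval about $\rho_i$ of radius $\asymp d_i\rho_i$. On that interval $|\tau_i-u_i(t)|\ge d_i/2$. If $d_i>0$, then $x_i$ lies outside the interval, so the $i$th integral in (9) is $\gtrsim d_i^2\rho_i\asymp a_id_i^2$.

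#### 3.2.4 Proof of Theorem 1

Fix $\theta$, and suppose that $x=r(\theta)$ is admissible. Take a cell of which $\tau=u(x)$ is a member. Theorem A.2 and (12) provide a ball with

$$\|\tau-\sigma\|_a\le R,\qquad R^2\lesssim1+\Gamma(x).$$

Apply Theorem A.3, with $\delta$ a sufficiently small constant. It gives a random vector $\sigma'$ from the list of Step 3 with

$$\mathbb E\sigma'=\tau,\qquad\mathbb EJ(\sigma')-J(\tau)\le1+\Gamma(x).$$

Since $\log g_\tau(\theta)+J(\tau)$ is linear in $\tau$,

$$\log g_\tau(\theta)=\mathbb E\log g_{\sigma'}(\theta)+\mathbb EJ(\sigma')-J(\tau).$$

By the case of equality in (7), and by (9), some listed $\sigma'$ satisfies

$$f(\theta)\le e^{\Phi(x)+\Gamma(x)+1}g_{\sigma'}(\theta)\le e^{\Phi^*+1}g_{\sigma'}(\theta).$$

Together with (a), this proves $f\le e^{\Phi^*+1}\max_jg_j$ on all of $R^p$.

It remains to compute $\Phi^*$ to within a constant. For $x^*$ in (b), (9) gives $\Gamma(x^*)\le1$. Thus $\tau=u(x^*)$ has $\Delta(\tau)\lesssim1$, and some center satisfies $\|\sigma-\tau\|_a\lesssim1$. By (16) in the appendix, $g_\sigma$ and $g_\tau$ have means within $O(1)$ and precision matrices within $O(1)$ in Frobenius norm. Both precision matrices have all eigenvalues $\asymp1$. Hence $KL(g_\sigma\|g_\tau)\lesssim1$, and (8) yields

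$$\Phi^*-O(1)\le\max_\sigma\Lambda(\sigma)\le\Phi^*,$$

with $\Lambda$ evaluated in the original coordinates. The constant in Step 4 can therefore be chosen so that $e^{\Phi^*+1}\le\bar Z\lesssim Z$.

There are $\lesssim(mn)^{2s+2}\lesssim B^{10s+10}$ cells. Each has $\lesssim n^{\kappa s+1/2}\lesssim B^{4\kappa s+2}$ balls, and each ball gives $\lesssim m^3(\log n)^{O(1)}\lesssim B^4$ components. This proves (6). Each listed item costs a constant, depending on $s$ and $\kappa$, times a fixed polynomial in $B$. □

Integrating the envelope also gives $\Phi^*\le\log Z\le\Phi^*+1+\log N$. For fixed $s$ and $\kappa$, the best variational bound (7) is thus within $O(\log B)$ of $\log Z$.

## 4 Examples

### 4.1 Integrands with Bounded Total Leverage

**Proposition 1** *(i) The total leverage is at most $\min(m,p)$.*

*(ii) It is at most $K$ if $b_iH\preceq H_i\preceq Kb_iH$ for some $H$ and some $b_i>0$.*

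*(iii) It is at most $k$ if $H_i=G_i\otimes H$, with $G_i$ of order $k$ and $H$ positive definite.*

*(iv) It is subadditive when two lists of factors are joined.*

Proof: For (i), $\ell_i(\tau)\le1$ and $\ell_i(\tau)\le\tau_i\operatorname{tr}(H_\tau^{-1}H_i)$, with the inverse taken on the range of $H_\tau$. For (ii), $\ell_i(\tau)\le K\tau_ib_i/\sum\tau_jb_j$. In (iii) the leverages are those of the $G_i$, so (i) applies. For (iv), additional factors can only lower the existing leverages. □

The example of Oh and Berger (1991) has spherical kernels, and so has total leverage one. The same holds for any product of spherical kernels, whatever their number, centers, scales and degrees of freedom. A normal or $t$ prior with an arbitrary scale matrix raises the bound to two.

Another case is regression of $q$ responses on $k$ regressors, with multivariate $t$ errors of known scale matrix $\Sigma$. An observation with regressor vector $z_i$ contributes $H_i=z_iz_i'\otimes\Sigma^{-1}$. With a proper normal or $t$ prior, the total leverage is at most $k+1$. For fixed $k$, Theorem 1 is therefore polynomial in $q$, the sample size and $B$, with no assumption that the model fits the data.

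### 4.2 Hard Integrands

The next theorem shows that the exponent in Theorem 1 must grow linearly in $s$. It also shows that the result does not extend to ratio-form poly-t densities.

**Theorem 2** *(i) For every $s$ and all large $k$, there is a product of $m=sk$ $t$ kernels, with total leverage at most $s$ and size $O(m^5)$, for which every mixture of fewer than $k^s$ normal or $t$ densities has $CV^2\ge2^m$.*

*(ii) Assume the Exponential Time Hypothesis for randomized algorithms. Then no randomized algorithm approximates $Z$ within a factor of 2, for all products of $t$ kernels with rational coefficients, in time $c(s)(B+\text{input length})^{o(s)}$ with $c$ computable.*

*(iii) It is NP-hard to approximate, within a factor of 2, the integral of a product of $t$ kernels divided by one $t$ kernel. This holds even if all centers are zero, the exponents are polynomial in $p$, and all the matrices together have total leverage at most 2.*

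Proof: (i) Take $p=s$, $\epsilon=2^{-m^3}$, and $f(\theta)\propto\prod_{l=1}^sh(\theta_l)$, where

$$h(t)=\prod_{j=1}^k\big(\epsilon^2+(t-j)^2\big)^{-s}.$$

Conditions (4) and (5) hold with $B=O(m^5)$. We have $h(t)\le4^{sk}\sum_j(\epsilon^2+(t-j)^2)^{-s}$ everywhere, and $h(t)\ge(2\epsilon^2)^{-s}k^{-2sk}$ when $|t-j|\le\epsilon$. So each of the $k^s$ cubes of side $2\epsilon$ centered on $\{1,\dots,k\}^s$ has posterior probability at least $2^{-O(m^2)}$.

A normal or $t$ density has unimodal marginals, and so gives mass above $8\epsilon$ to at most one cube. With fewer than $k^s$ components, some cube has $g$-mass at most $8\epsilon$. The Cauchy–Schwarz inequality on that cube gives $1+CV^2\ge2^{m^3-O(m^2)}$.

(ii) Under the hypothesis, the existence of a $k$-clique in a graph with vertices $0,\dots,v-1$ cannot be decided in time $c(k)v^{o(k)}$ (Chen, Huang, Kanj and Xia 2006).

Take $p=k$, and form $K=k+\binom k2$ classes of linear equations. Class $j$ consists of $\theta_j=y$ for each vertex $y$. Class $(j,l)$, for $j<l$, consists of $\theta_j+v\theta_l=y+vy'$ for each ordered edge $(y,y')$. Let

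$$f(\theta)=(1+|\theta|^2)^{-k}\prod_{\text{equations}}(\epsilon^2+\text{residual}^2)^{-k}.$$

Up to a known constant this is a product of $m$ $t$ kernels, and its total leverage is at most $k$.

If there is a clique, it satisfies one equation in every class. Integrating over a cube of side $\epsilon$ about it gives $Z\ge\epsilon^{k-2kK}v^{-O(km)}$.

In each class, at most one residual is below $1/2$ in absolute value. If every class has one below $1/(v+2)$, rounding $\theta$ produces a clique. So if there is no clique, $Z\le\epsilon^{2k-2kK}v^{O(km)}$.

With $\epsilon=v^{-c'm}$ and $c'$ a large constant, the two bounds differ by a factor exceeding 4. The size and the input length are polynomial in $v$.

(iii) For a graph with at least one edge on $p$ vertices, let $P(z)=\sum_{\text{edges }jl}z_j^2z_l^2$. Its maximum on the unit ball is $P^*=(1-1/k)/2$, where $k$ is the clique number (Motzkin and Straus 1965). With $\eta=1/(4p)$ and $r=1+|\theta|^2$, put

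$$f(\theta)=r^{-p}\prod_{\text{edges }jl}\left[\frac{r^2}{(r+\eta\theta_j\theta_l)(r-\eta\theta_j\theta_l)}\right]^{16p^7}.$$

This has the stated form, and Proposition 1(ii) bounds its total leverage.

For $z=\theta/\sqrt r$, the logarithm of the product lies between $p^5P(z)$ and $(1+\eta^2)p^5P(z)$. The function $P$ is 2-Lipschitz on the unit ball. For a lower bound, integrate over the ball of radius one centered at $p^3$ times a maximizer of $P$. The result is

$$P^*-O(p^{-3})\le p^{-5}\log Z\le P^*+\frac1{32p^2}+O(p^{-4}).$$

The possible values of $P^*$ are at least $1/(2p^2)$ apart. For large $p$, an approximation to $Z$ therefore determines $k$. □

## 5 Summary and Conclusions

Poly-t integrals have traditionally been regarded as tractable when the dimension is small or when there are few factors. Both are cases of small total leverage, and that weaker condition is enough. Under the conditions of Section 2.1 it suffices for many other elliptical kernels as well.

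For these integrands, a mixture importance function of polynomial size has polynomially bounded weights, and it can be constructed without knowing the modes. Since the bound holds at every point, no mode can be missed.

Theorem 1 is a statement about complexity. Its constants are far too large for direct use, and rounding errors have not been analyzed. It bounds $CV^2$ by a polynomial and does not make it small. The linear growth of the exponent in $s$ is optimal, but the best coefficient is not known.

## Appendix

Lemma A.1 extends Landau's (1953) argument that a tournament has a vertex from which every other vertex is reached in two steps. Its hypothesis is akin to the connectivity condition of Basu et al. (2025).

**Lemma A.1** *Let $K\ge1$, and let $h_0$ and $h_i$, for $i$ in a finite set $\mathcal I$, be nonnegative functions. Write $h_S=\max(h_0,\max_{i\in S}h_i)$. Suppose that every $(k+1)$-subset $T$ of $\mathcal I$ contains $j$ with $h_j\le Kh_{T\setminus\{j\}}$. Then some $S$ with $|S|\le k$ satisfies $h_j\le K^{k+1}h_S$ for all $j$.*

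Proof: Use induction on $k$, the case $k=0$ being immediate. Among sets with $|S|\le k$, choose one that maximizes the cardinality of $U(S)=\{i:h_i\le K^kh_S\}$. Suppose the conclusion fails for some $j$. Then $j\notin U(S)$.

For a $k$-subset $T$ of $U(S)$, the element of $T\cup\{j\}$ supplied by the hypothesis cannot be $j$. Hence the hypothesis holds on $U(S)$ with $k-1$ in place of $k$ and $\max(h_0,h_j)$ in place of $h_0$. By induction there is $S'$ with $|S'|\le k-1$ and $U(S'\cup\{j\})\supseteq U(S)\cup\{j\}$. This contradicts the choice of $S$. □

**Theorem A.1** *One can list $\lesssim(mn)^{s+1}$ positive vectors so that every contact vector $x$ with $\log x_i\lesssim n$ for all $i$ satisfies $x\asymp\hat x$ for some listed $\hat x$.*

Proof: Define the quadratic forms $Q_i(z,t)=t^2+(z-t\xi_i)'H_i(z-t\xi_i)$, and let $Q_\tau=\sum\tau_iQ_i$. For $\tau>0$ and $z=h+t\mu_\tau$,

$$Q_\tau=h'H_\tau h+t^2\,\tau\cdot r(\mu_\tau).$$

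The triangle and Cauchy–Schwarz inequalities give

$$\tau_iQ_i\le\Big(\ell_i(\tau)+\frac{\tau_ir_i(\mu_\tau)}{\tau\cdot r(\mu_\tau)}\Big)Q_\tau.$$

These coefficients sum to at most $s+1$. By passing to a convergent subsequence, such coefficients also exist when some $\tau_i$ are zero.

Apply this to any $s+2$ of the forms $h_i=Q_i/x_i$. One coefficient is at most $(s+1)/(s+2)$. The corresponding form is at most $s+1$ times the sum of the others, and so at most $(s+1)^2$ times their maximum. Lemma A.1, with $h_0=0$, gives $S$ with $|S|\le s+1$ and

$$Q_j/x_j\lesssim\sum_{i\in S}Q_i/x_i\qquad\text{for all }j.$$

Enumerate $S$ and integers $0\le k_i\lesssim n$ for $i\in S$. Whenever $Q=\sum_S2^{-k_i}Q_i$ is positive definite, let $\hat x_j$ be the least number with $Q_j\le\hat x_jQ$.

For the correct $S$, and $2^{k_i}\le x_i<2^{k_i+1}$, the last display shows that $Q$ is positive definite and $\hat x_j\lesssim x_j$. Averaging $Q_j(\theta,1)\le\hat x_jQ(\theta,1)$ over the distribution defining $x$ gives $x_j\le2(s+1)\hat x_j$. □

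For the rest of the appendix, fix a cell, normalized as in Section 3.2.3. Pairs $Y=(z,T)$ of a vector and a symmetric matrix carry the norm $|Y|^2=|z|^2+\|T\|_F^2$. Put

$$v_i(z)=(H_i(z-\xi_i),\,H_i),\qquad\text{so that}\qquad\sum\tau_iv_i(z)=(H_\tau(z-\mu_\tau),\,H_\tau).$$

Since $\sum H_i=I$, the Cauchy–Schwarz inequality gives the first of the bounds

$$\Big|\sum c_iv_i(z)\Big|^2\le\sum c_i^2\,(r_i(z)+\operatorname{tr}H_i),\qquad|v_i(z)|^2\le\ell_i\,(r_i(z)+\operatorname{tr}H_i). \tag{13}$$

The second follows from $H_i^2\preceq\ell_iH_i$.

For $I/C\preceq T\preceq CI$, define $\rho_i(Y)=r_i(z)+\frac12\operatorname{tr}(T^{-1}H_i)$, which is $\asymp r_i(z)+\operatorname{tr}H_i$. Write $Y_\tau=(\mu_\tau,H_\tau)$, so that $\rho(Y_\tau)=\rho(\tau)$.

**Lemma A.2** *For such pairs $Y,Y'$, for $\sigma,\tau\in\mathcal B$, and for vectors $c$ with $|c_i|\lesssim1$,*

$$\sum c_i^2\rho_i(\tau)\lesssim\|c\|_a^2+\Delta(\tau)^2, \tag{14}$$

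$$\big|\sqrt{\rho(Y)}-\sqrt{\rho(Y')}\big|+\|\bar u(\rho(Y))-\bar u(\rho(Y'))\|_a\lesssim|Y-Y'|, \tag{15}$$

$$|Y_\sigma-Y_\tau|+\Delta(\sigma)\lesssim\|\sigma-\tau\|_a+\Delta(\tau). \tag{16}$$

Proof: The bound $\rho_i\lesssim a_i+\operatorname{dist}(\sqrt{\rho_i},\sqrt{I_i})^2$ gives (14).

The number $\sqrt{\rho_i(Y)}$ is the Euclidean norm of the triple formed by a constant, $H_i^{1/2}(z-\xi_i)$ and $H_i^{1/2}T^{-1/2}/\sqrt2$. So the square of the first term in (15) is at most $|z-z'|^2+\frac12\|T^{-1/2}-T'^{-1/2}\|_F^2$. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. This and (11) give (15).

Finally,

$$\sum(\sigma_i-\tau_i)v_i(\mu_\tau)=(H_\sigma(\mu_\tau-\mu_\sigma),\,H_\sigma-H_\tau).$$

Hence (13) and (14) bound $|Y_\sigma-Y_\tau|$, and (15) then bounds $\Delta(\sigma)$. □

For $R>0$ define

$$\chi(R)=\sum_i\min\big(a_i/R^2,\ \ell_i^2R^2/a_i\big).$$

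**Lemma A.3** *There is $K=K(s,\kappa)\ge2$ with the following property. Given $\sigma\in\mathcal B$, $R>0$ and $0<\epsilon<1$, one can list points of $\mathcal B$ so that every $\tau\in\mathcal B$ with $\|\tau-\sigma\|_a\le R$ and $\Delta(\tau)\le\epsilon R$ is within $K\epsilon R$ of a listed point. The length of the list, and the number of candidates examined, are bounded in terms of $s,\kappa,\epsilon$. If $\chi(R)\le\epsilon^4$, the length is at most $K\epsilon^{-2\kappa s}$.*

Proof: Put $\eta=\epsilon R$. No implied constant below depends on $\epsilon$. By (16) we may assume $\Delta(\sigma)\lesssim R$, since otherwise the empty list suffices.

*Producing candidates.* Let $\tau$ be as in the statement, and put $b_i=\rho_i(\sigma)+\ell_iR^2$. By (14), $\sum b_i(\tau_i-\sigma_i)^2\lesssim R^2$. If $|z-\mu_\sigma|\lesssim R$, then (13) gives $|v_i(z)|^2\lesssim\ell_ib_i$.

Therefore $\sum(\tau_i-\sigma_i)v_i(z)$ lies in the image of a ball of radius $O(R)$ under the known linear map $y\mapsto\sum y_iv_i(z)/\sqrt{b_i}$. This map has Hilbert–Schmidt norm $O(1)$. So the image is an ellipsoid with all semiaxes $O(R)$, of which only $O(\epsilon^{-2})$ exceed $\eta/2$. A grid on those axes gives a set of guesses, of cardinality bounded in terms of $s,\kappa,\epsilon$. One guess $(\hat h,\hat T)$ is within $\eta$ of $(H_\tau(z-\mu_\tau),H_\tau)$.

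Start at $z=\mu_\sigma$, which by (16) is within $O(R)$ of $\mu_\tau$. Repeatedly replace $z$ by $z-\hat h/C$, branching over all guesses. On a branch of correct guesses,

$$|z_{\rm new}-\mu_\tau|\le(1-C^{-2})|z-\mu_\tau|+\eta/C.$$

That branch stays within $O(R)$ of $\mu_\sigma$, and branches that do not are dropped. After $O(1+\log(1/\epsilon))$ steps its error is $O(\eta)$.

Project the last $\hat T$ onto $\{I/C\preceq T\preceq CI\}$ to obtain $Y=(z,T)$, and take $\bar u(\rho(Y))$ as the candidate of the branch. On the correct branch $|Y-Y_\tau|\lesssim\eta$, so by (15) the candidate is within $O(\eta)$ of $\tau$. This proves the first assertion.

*Thinning the candidates.* Suppose $\chi(R)\le\epsilon^4$, and let $G=\{i:a_i>\ell_iR^2\}$. Then

$$\sum_{i\notin G}a_i\le\epsilon^4R^2,\qquad\sum_{i\in G}\ell_i^2/a_i\le\epsilon^4/R^2. \tag{17}$$

Reset the coordinates of each candidate outside $G$ to those of $\sigma$. This moves it by $O(\eta)$. Retain only candidates with defect $O(\eta)$ and distance $O(R)$ from $\sigma$. By (16), the constants can be chosen so that the correct candidates survive.

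Let $\tau,\tilde\tau$ now denote any two survivors. Put $c=\tilde\tau-\tau$, $\rho=\rho(\tau)$ and $\tilde\rho=\rho(\tilde\tau)$. Define $W(c)=\sum c_i\zeta_i$, where

$$\zeta_i=\Big(\sqrt2\,H_\sigma^{-1/2}H_i(\mu_\sigma-\xi_i),\ \ H_\sigma^{-1/2}H_iH_\sigma^{-1/2}/\sqrt2\Big).$$

Then $|\zeta_i|^2\le2\ell_i(\sigma)\rho_i(\sigma)/\sigma_i$. So the map

$$y\mapsto\sum y_i\sqrt{\sigma_i/\rho_i(\sigma)}\ \zeta_i$$

has squared Hilbert–Schmidt norm at most $2s$. Let $\Pi$ project onto its leading $2\kappa s$ left singular vectors, or onto its range if there are fewer. Its remaining squared singular values are at most $2s/(2\kappa s+1)$. We claim that

$$\|c\|_a\lesssim|\Pi W(c)|+\eta. \tag{18}$$

Grant (18) for the moment. By (13) and (14), the vectors $\Pi W(\tau-\sigma)$ lie in a ball of radius $O(R)$ in dimension at most $2\kappa s$. Cover it by $O(\epsilon^{-2\kappa s})$ cubes of side $\eta$, and keep one survivor from each occupied cube. By (18), every survivor is within $O(\eta)$ of one that is kept, and the lemma follows.

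*Proof of (18).* By (17) and the Cauchy–Schwarz inequality,

$$\|H_\tau-H_\sigma\|\le\sum_G\ell_i|\tau_i-\sigma_i|\lesssim\epsilon^2.$$

The same holds for $\tilde\tau$, so $\|H_c\|\lesssim\epsilon^2$. By Lemma A.2 and (13), each of $|\mu_\tau-\mu_\sigma|$, $\|H_c\|_F$ and $|W(c)|$ is $O(R)$.

With $h=\mu_\tau-\mu_{\tilde\tau}$, direct calculation gives

$$c\cdot(\rho-\tilde\rho)=h'(H_\tau+H_{\tilde\tau})h+\tfrac12\operatorname{tr}(H_\tau^{-1}H_cH_{\tilde\tau}^{-1}H_c),$$

$$H_{\tilde\tau}h=\sum c_iH_i(\mu_\sigma-\xi_i)+H_c(\mu_\tau-\mu_\sigma).$$

Since $\epsilon^2R^2=\eta^2$, it follows that $c\cdot(\rho-\tilde\rho)=|W(c)|^2+O(\eta^2)$.

Let $\beta=\bar u(\rho)$, $\tilde\beta=\bar u(\tilde\rho)$ and $d=\tilde\beta-\beta$. The defect bounds give $\|d-c\|_a\lesssim\eta$. Put

$$X^2=\sum d_i(\rho_i-\tilde\rho_i).$$

The terms are nonnegative, because $\bar u_i$ is nonincreasing. By (11), $\|d\|_a\lesssim X$, so that $\|c\|_a\lesssim X+\eta$.

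Factor $\rho_i-\tilde\rho_i$ as the product of the sum and the difference of the square roots. The Cauchy–Schwarz inequality and Lemma A.2 then give $|(d-c)\cdot(\rho-\tilde\rho)|\lesssim\eta(X+\eta)$. Hence

$$X^2\le|W(c)|^2+O(\eta X+\eta^2). \tag{19}$$

Fix $\gamma>1$ with $\vartheta:=2\kappa s\gamma^2/(2\kappa s+1)<1$. Let $F$ be the set of $i\in G$ at which at least one of the following fails:

$$\frac{a_i}{2C}\le\rho_i(\sigma)\le2Ca_i,\qquad\min(\rho_i,\tilde\rho_i)\ge\frac{\rho_i(\sigma)}\gamma,\qquad\max(\beta_i,\tilde\beta_i)\le\gamma\sigma_i.$$

For $i\in F$, the number $\sqrt{a_i}$ is at most a constant times one of

$$\operatorname{dist}\big(\sqrt{\rho_i(\sigma)},\sqrt{I_i}\big),\qquad\big|\sqrt{\rho_i}-\sqrt{\rho_i(\sigma)}\big|,\qquad\sqrt{a_i}\,|\beta_i-\sigma_i|,$$

or one of their counterparts with tildes. By Lemma A.2, each of these sequences has Euclidean norm $O(R)$. Thus $\sum_Fa_i\lesssim R^2$, and (17) gives $\sum_F\ell_i\lesssim\epsilon^2$.

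Since $c$ vanishes outside $G$, we can write

$$c=c1_F+(c-d)1_{G\setminus F}+d1_{G\setminus F}.$$

For the first part,

$$|W(c1_F)|^2\lesssim\Big(\sum_F\ell_i\Big)\sum c_i^2\rho_i(\sigma)\lesssim\eta^2.$$

The image of the second part under $W$ has norm $O(\eta)$ by (13), because $\rho_i(\sigma)\lesssim a_i$ on $G\setminus F$.

For the third part, (3) gives, on $G\setminus F$,

$$|d_i|\le\kappa\max(\beta_i,\tilde\beta_i)\frac{|\rho_i-\tilde\rho_i|}{\min(\rho_i,\tilde\rho_i)}\le\kappa\gamma^2\frac{\sigma_i}{\rho_i(\sigma)}|\rho_i-\tilde\rho_i|.$$

Therefore $\sum_{G\setminus F}d_i^2\rho_i(\sigma)/\sigma_i\le\kappa\gamma^2X^2$. By the choice of $\Pi$, $|(I-\Pi)W(d1_{G\setminus F})|^2\le\vartheta X^2$.

Substituting the three bounds in (19),

$$X^2\le|\Pi W(c)|^2+\vartheta X^2+O(\eta X+\eta^2).$$

Since $\vartheta<1$, this gives $X\lesssim|\Pi W(c)|+\eta$, and (18) follows. □

**Theorem A.2** *One can list $\lesssim n^{\kappa s+1/2}$ pairs $(\sigma,R)$, with $\sigma\in\mathcal B$ and $R\ge1$, so that every member $\tau$ of the cell satisfies $\|\tau-\sigma\|_a\le R\lesssim1+\Delta(\tau)$ for some listed pair.*

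Proof: Take $K$ from Lemma A.3, and put

$$\epsilon=K^{-(2\kappa s+2)},\qquad R_0=K\max\Big(1,\ C\sqrt{\textstyle\sum a_i}\Big)\lesssim\sqrt n,\qquad R_j=(K\epsilon)^jR_0.$$

Start with the single center $(1,\dots,1)$ at level 0. Obtain level $j+1$ by applying Lemma A.3, with radius $R_j$, to every center of level $j$. Keep the levels with $R_j\ge1$.

By induction, every $\tau\in\mathcal B$ with $\Delta(\tau)\le R_j/K$ is within $R_j$ of a center of level $j$. Every member satisfies this defect bound at $j=0$. At the last level where it does so, $R_j\lesssim1+\Delta(\tau)$.

To count the centers, write $\chi(R)=\sum\ell_i\min(y_i,1/y_i)$, with $y_i=a_i/(\ell_iR^2)$. Each $y_i$ grows by a factor of at least 4 from one level to the next. So $\sum_j\chi(R_j)\le3s$, and at most $3s/\epsilon^4$ levels have $\chi(R_j)>\epsilon^4$. Together these levels multiply the count by $O(1)$.

Every other level multiplies it by at most $K\epsilon^{-2\kappa s}=(K\epsilon)^{-(2\kappa s+1)}$. Level $j$ therefore has $\lesssim(R_0/R_j)^{2\kappa s+1}$ centers. Summing over $j$ completes the proof. □

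**Theorem A.3** *Let $\delta>0$ be small enough in terms of $s$ and $\kappa$. Given $\sigma\in\mathcal B$ and $R\ge1$, one can list at most $c_2m^3(\log n)^{c_2}$ vectors, where $c_2=c_2(s,\kappa,\delta)$, with the following property. For every member $\tau$ with $\|\tau-\sigma\|_a\le R$, there is a random listed vector $\sigma'$ such that $H_{\sigma'}\succeq I/(2C)$ always, and*

$$\mathbb E\sigma'=\tau,\qquad\mathbb EJ(\sigma')-J(\tau)\lesssim\delta R^2.$$

*The implied constant does not depend on $\delta$.*

Proof: Let $k=\lceil\delta^{-4}\rceil$, and take a prime $M$ between $4mk$ and $8mk$. Assign the residues modulo $M$ to the indices $1,\dots,m$ so that index $i$ receives at least $M(\ell_i/s+1/m)/4$ of them. This is possible because these numbers, rounded up, sum to at most $M/2+m$. The share $q_i$ received by index $i$ satisfies $q_i\gtrsim\ell_i+1/m$.

Let $U,U'$ be independent uniform residues, and let $i_j$ be the index assigned to $U+jU'$. Then $i_1,\dots,i_k$ are pairwise independent with distribution $q$, and at most $M^2$ tuples occur.

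Let $D=\{i:a_i\le q_iR^2/\delta^3\}$. Define $\underline\sigma$ to equal $1/C$ on $D$ and $\sigma$ elsewhere, and put $c=\tau-\underline\sigma$. Then $c\ge0$ on $D$, and $\|c\|_a^2\lesssim R^2/\delta^3$. The set $F=\{i:c_i<-\delta\}$ is disjoint from $D$, so

$$\sum_Fa_ic_i^2\le R^2,\qquad q(F)\le\frac{\delta^3}{R^2}\sum_Fa_i\le\delta.$$

Draw a further index $i_0$, independently, from $q$ conditioned on $F$. If $F$ is empty, take $i_0=1$. Put

$$X_0=\frac{c_{i_0}\,q(F)}{q_{i_0}},\qquad X_j=\frac{c_{i_j}1\{i_j\notin F\}}{k\,q_{i_j}}\quad(1\le j\le k).$$

With $h=\delta/(kn)$, round each $X_j$ without bias to an adjacent point of $\{0,\pm h,\pm2h,\pm4h,\dots\}$, using independent randomness. The result $\tilde X_j$ never has the opposite sign to $X_j$, and $|\tilde X_j|\le2|X_j|+h$. Define

$$\sigma'=\underline\sigma+\sum_{j=0}^k\tilde X_j1_{\{i_j\}}.$$

Then $\mathbb E\sigma'=\tau$. Since $|X_j|\lesssim m$, all outcomes belong to a list that does not depend on $\tau$, of length $mM^2\,O(\log(m/h))^{k+1}$. This is within the stated bound.

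The negative terms satisfy $\sum_{\tilde X_j<0}|\tilde X_j|\,\ell_{i_j}\lesssim\delta$. Hence $H_{\sigma'}\succeq(1/C-O(\delta))I\succeq I/(2C)$.

Write $(b,T)=\sum(\sigma_i'-\tau_i)v_i(\mu_\tau)$, and let $\nu_1,\dots,\nu_p$ be the eigenvalues of $H_\tau^{-1/2}TH_\tau^{-1/2}$. Each has $1+\nu_l\gtrsim1$, so

$$J(\sigma')-J(\tau)+\rho(\tau)\cdot(\sigma'-\tau)=b'H_{\sigma'}^{-1}b+\tfrac12\sum_l\big(\nu_l-\log(1+\nu_l)\big)\lesssim|(b,T)|^2.$$

The linear term on the left has mean zero. The pair $(b,T)$ is the centered sum of the pairwise independent vectors $\tilde X_jv_{i_j}(\mu_\tau)$. Since $\tau$ is a member, (13) gives $|v_i(\mu_\tau)|^2\lesssim q_ia_i$. Consequently

$$\mathbb E|(b,T)|^2\lesssim q(F)\sum_Fa_ic_i^2+\frac{\|c\|_a^2}k+kh^2n\lesssim\delta R^2.\qquad\square$$
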